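# The computational price of the wimpy variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp uniform convergence bounds, and sub-Gaussian estimators for heavy-tailed data, have an error made of a Rademacher average and a confidence term governed by the wimpy variance. We determine how closely this rate can be approached with $T$ calls to an oracle for linear optimization over the function family. Let $\delta$ be the failure probability, $L=\ln(1/\delta)$, and $u=L/\ln T$. Assume $m\ge CL$ samples and $CL^4\le T\le\delta^{-1/C}$, for an absolute constant $C$. For sample-dependent bounds on families of known bounded range, the optimal worst-case loss is a factor $\Theta(\sqrt{\min\{u,m/L\}})$. For mean estimation in an arbitrary norm and for proper learning, both under finite variance, it is $\Theta(\sqrt{u/\ln u})$. A constant factor therefore costs a number of calls exponential in $L$. We also construct explicit families with polynomial-time oracles on which, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves any of these tasks within a factor $O(L^{1/4-\gamma})$, for any fixed $\gamma>0$.

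## 1 Introduction

Let $\mathcal F$ be a family of real functions on a domain $\mathcal X$, and let $\boldsymbol x=(x_1,\dots,x_m)$ be drawn independently from a distribution $\mathcal D$. Writing $\hat{\mathbb E}_{\boldsymbol x}$ for the sample average, the *Supremum Deviation (SD)* is

$$\mathsf{SD}\doteq\sup_{f\in\mathcal F}\bigl|\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f]\bigr| .$$

Its size depends mainly on the *centralized Rademacher average* and the *wimpy variance*,

$$\mathsf R\doteq\mathbb E_{\boldsymbol x,\boldsymbol\sigma}\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_{i=1}^m\sigma_i\bigl(f(x_i)-\mathbb E_{\mathcal D}[f]\bigr)\Bigr|,\qquad \mathsf W\doteq\sup_{f\in\mathcal F}\operatorname{Var}_{\mathcal D}[f],$$

where the $\sigma_i$ are independent uniform signs. Symmetrization [3, Lemma 11.4] gives

$$\tfrac12\mathsf R\le\mathbb E[\mathsf{SD}]\le2\mathsf R . \tag{1}$$

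Fix $\delta\in(0,1)$ and set $L\doteq\ln(1/\delta)$. If every $f\in\mathcal F$ has range $\sup f-\inf f\le r$, Bousquet's inequality [4] gives $\mathsf{SD}=O(\varepsilon_r)$ with probability at least $1-\delta$, where

$$\varepsilon\doteq\mathsf R+\sqrt{\frac{\mathsf WL}{m}},\qquad\varepsilon_r\doteq\varepsilon+\frac{rL}{m}. \tag{2}$$

The strength of (2) is that the confidence parameter does not multiply the complexity $\mathsf R$.

Cousins and Riondato [8] used *empirical centralization* to obtain a sample-dependent bound with this dependence on $\mathsf W$. Computing their bound takes two kinds of maximization over $\mathcal F$. A Monte-Carlo trial for $\mathsf R$ maximizes a linear function of the values $f(x_i)$, which is a weighted empirical risk minimization, and one trial is enough. The empirical wimpy variance maximizes a convex quadratic function of the same values. They show how to do this for particular families, but it is a different problem from the one that a learning algorithm solves. Recent bootstrap confidence regions depend on $\mathsf W$ as well [20].

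The same difficulty arises for heavy tails. With no bound on the range, median-of-means methods estimate a mean in any norm with error $O(\varepsilon)$ [9], following Lugosi and Mendelson [19] (see also [1]). For the Euclidean norm, this takes time polynomial in $L$ [6, 13]. For a general norm given by an oracle, Cherapanamjeri et al. [7] need time polynomial in $1/\delta$. The fast general-purpose methods [15, 22] guarantee only the Rademacher average at sample size about $m/L$, which can be of order $L\varepsilon$. Is the ability to optimize over $\mathcal F$ enough to attain (2) efficiently, and if not, how much is lost?

**Contributions.** We find the trade-off between oracle calls and accuracy, up to absolute constants, for $m\ge CL$ and budgets $CL^4\le T\le\delta^{-1/C}$. Put $u\doteq L/\ln T$.

- Sample-dependent bounds to the SD of families with known range lose a factor $\Theta(\sqrt{\min\{u,m/L\}})$ in the worst case (Thm. 1). An optimal procedure uses the *largest* of the empirically centralized Monte-Carlo trials.
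- Mean estimation and proper learning under finite variance lose a factor $\Theta(\sqrt{u/\ln u})$ in the worst case (Thm. 2). Thus polynomial dependence on $1/\delta$ is necessary for a constant factor in general norms. With $O(L^4)$ calls, the optimal factor is $\Theta(\sqrt L/\ln L)$ (Coro. 1).
- A polynomial loss remains when the algorithm has a full description of a family with a polynomial-time oracle. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm achieves $O(L^{1/4-\gamma})$ for any of the three tasks (Thm. 3).

The lower bounds in Thms. 1 and 2 are unconditional and cover adaptive randomized procedures. All proofs are in App. A.

## 2 Optimization oracles

We assume that $\mathcal F$ is a compact subset of a finite-dimensional space of measurable functions. This covers finite families and dual balls of norms on $\mathbb R^d$. It ensures that suprema are measurable and attained, and none of our upper bounds depends on the dimension.

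**Oracles** For a finitely supported $w:\mathcal X\to\mathbb R$, let $\langle w,f\rangle\doteq\sum_xw(x)f(x)$. An *oracle for $\mathcal F$* answers the query $w$ with some $f\in\mathcal F$ that maximizes $\langle w,f\rangle$. The answer can then be evaluated anywhere at no cost.

A *$T$-call procedure* knows $\mathcal X$, $m$ and $\delta$, receives $\boldsymbol x$, and learns about $\mathcal F$ through at most $T$ queries. It may be adaptive and randomized, its other computation is unrestricted, and its queries may involve points outside the sample.

**Definition 1.** *A procedure solves one of the following tasks with* ratio $\rho$ *if the stated condition holds with probability at least $1-\delta$, for every $\mathcal F$, every oracle for $\mathcal F$, and every $\mathcal D$ with $\mathsf W<\infty$.*

1. Bounding. *Given $r$ such that every $f\in\mathcal F$ has range at most $r$, output $B$ with $\mathsf{SD}\le B\le\rho\,\varepsilon_r$.*
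2. Estimation. *Output a finitely supported $\nu$ with $\sup_{f\in\mathcal F}|\langle\nu,f\rangle-\mathbb E_{\mathcal D}[f]|\le\rho\,\varepsilon$.*
3. Learning. *Output $\hat f\in\mathcal F$ with $\mathbb E_{\mathcal D}[\hat f]\le\min_{f\in\mathcal F}\mathbb E_{\mathcal D}[f]+\rho\,\varepsilon$.*

An estimator with ratio $\rho$ gives a learner with ratio $2\rho$, through the one further query $-\nu$.

**Means in a norm** Let $\mathcal X=\mathbb R^d$ and let $\mathcal F$ be the dual unit ball of a norm. The oracle then supplies the value and a subgradient of the norm. Estimation asks that the vector $\sum_x\nu(x)x$ be within $\rho\varepsilon$ of the mean. Conversely, let $\mathcal X$ be finite and let $\mathcal F$ be symmetric and span $\mathbb R^{\mathcal X}$. Then $w\mapsto\max_f\langle w,f\rangle$ is a norm, and identifying each point with a basis vector turns estimation into mean estimation in this norm.

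**Random signs** Both of our procedures use the following lemma, whose grouping argument is due to Montgomery-Smith [23]. We write $a_I$ for the restriction of a vector $a$ to the coordinates in $I$.

**Lemma 1.** *For every real vector $a$ and all disjoint sets of coordinates $I_1,\dots,I_g$,*

$$\Pr_{\boldsymbol\sigma}\Bigl(\langle\boldsymbol\sigma,a\rangle\ge\tfrac12\sum_{\ell=1}^g\|a_{I_\ell}\|_2\Bigr)\ge\tfrac12\,11^{-g}.$$

The filter of Sect. 4 needs a version that holds for all $a$ at once. It is a form of a known inclusion for random polytopes [18, 21].

**Lemma 2.** *Let $K\ge4$ and $g\ge1$ be integers, and let $\Xi$ consist of $8K^211^g$ independent uniform vectors in $\{\pm1\}^K$. With probability at least $1-e^{-K}$, for all $a\in\mathbb R^K$ and $J\subseteq\{1,\dots,K\}$,*

$$\sum_{j\in J}|a_j|\le2\sqrt{\lceil|J|/g\rceil}\ \max_{\xi\in\Xi}\langle\xi,a\rangle .$$

From now on $g\doteq\lfloor(\ln T)/10\rfloor$, and $C$ is a sufficiently large absolute constant.

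## 3 Uniform convergence bounds

**The largest trial** Draw $n=\lceil6L\,11^g\rceil$ sign vectors, and compute the empirically centralized trials of [8],

$$Z_k\doteq\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_{i=1}^m\sigma_{k,i}\bigl(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\bigr)\Bigr|,\qquad k=1,\dots,n .$$

Each trial takes two calls. By Lemma 1, a function with large variance makes at least one trial large. We therefore set, for a suitable absolute constant $c_0$,

$$M\doteq\max_kZ_k,\qquad V\doteq\min\Bigl\{r^2,\ \frac{32mM^2}{g}+\frac{24r^2L}{m}\Bigr\},\qquad B\doteq c_0\Bigl(M+\sqrt{\frac{VL}{m}}+\frac{rL}{m}\Bigr). \tag{3}$$

**Theorem 1.** *Suppose $m\ge CL$ and $2\le T\le\delta^{-1/C}$.*

1. *If $T\ge CL^4$, procedure (3) makes at most $T$ calls and solves bounding with ratio $O(\sqrt{\min\{u,m/L\}})$.*
2. *Every $T$-call procedure for bounding has ratio $\Omega(\sqrt{\min\{u,m/L\}})$. If its queries are supported on the sample, this holds even when $\mathcal F$ is promised to be $\{0,1\}$-valued.*

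**Optimality** The lower bound hides one random function of large variance inside a family of small variance. With high probability, the hidden function is not the answer to any of the queries, yet a valid bound must allow for its deviation. Hiding a random spike in a ball is the method of Brieden et al. [5] for showing that the radius of a convex body is hard to approximate. We combine it with a change of measure, so that it applies to every valid bound, whether or not that bound estimates $\mathsf W$.

## 4 Estimation and learning without a range

**A centralized filter** Split the sample into $K\doteq4\lceil L\rceil$ blocks of size $\lfloor m/K\rfloor$, discarding any remainder. Let $y_j(f)$ be the mean of $f$ on block $j$, and let $z_j(f)$ be the distance from $y_j(f)$ to the median of $y_1(f),\dots,y_K(f)$. For block weights $w$, write

$$\mu_w(f)\doteq\frac{\sum_jw_jy_j(f)}{\sum_jw_j}.$$

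Draw $\Xi$ as in Lemma 2 and start from $w=(1,\dots,1)$. While $\sum_jw_j\ge K/2$, repeat the following round.

1. For each $\xi\in\Xi$, ask the oracle for a maximizer $f_\xi$ of the centralized sum $\sum_j\xi_jw_j\bigl(y_j(f)-\mu_w(f)\bigr)$.
2. Among the answers, choose an $f$ with the largest *score* $S=\sum_jw_jz_j(f)$. Record $(w,S)$, and stop if $S=0$.
3. Multiply each positive $w_j$ by $1-z_j(f)/\max_{i:w_i>0}z_i(f)$.

The output is $\mu_w$ for the recorded $w$ of smallest score. It is a probability distribution on the sample. The filter needs no knowledge of $\mathsf R$ or $\mathsf W$, and outside the oracle it uses a number of operations polynomial in $m$ and $T$.

Downweighting comes from robust statistics [10], and Diakonikolas et al. [11] apply it to block means in the Euclidean norm. The method of Steinhardt et al. [24] for other norms requires approximate quadratic maximization over the dual ball. Step 1 replaces that requirement with linear queries.

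**Theorem 2.** *Suppose $m\ge CL$ and $2\le T\le\delta^{-1/C}$.*

1. *If $T\ge CL^4$, the filter solves estimation with ratio $O(\sqrt{u/\ln u})$. With one more call it solves learning with a ratio of the same order. At most $T$ calls are made in total.*
2. *Every $T$-call procedure for estimation or learning has ratio $\Omega(\sqrt{u/\ln u})$. This holds already for symmetric spanning families on a domain of $m^3$ points.*

The factor $\ln u$ has the same origin in both parts. With probability $\delta$, about $L/\ln u$ blocks can deviate by $\varepsilon$ times a fixed power of $u$. The oracle controls the total deviation of $s$ blocks only up to a factor $\sqrt{s/\ln T}$.

**Corollary 1.** *Consider mean estimation under finite second moments, in a norm on $\mathbb R^d$ given by an oracle, with $m\ge CL$ and $\delta\to0$.*

1. *The number of calls necessary and sufficient for a (sufficiently large) constant ratio is $\delta^{-\Theta(1)}$.*
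2. *Ratio $O(\sqrt L/\ln L)$ is achieved with $O(L^4)$ calls, in every dimension.*
3. *If $m=L^{O(1)}$, every procedure that makes $(dmL)^{O(1)}$ calls has ratio $\Omega(\sqrt L/\ln L)$.*

**Example: random matrices** Suppose we estimate the mean of a random matrix $X$ in the spectral norm. The wimpy variance is the maximum of $\operatorname{Var}[a^\top Xb]$ over unit vectors $a$ and $b$, which is a tensor optimization problem. An oracle call is just a top singular pair. The filter therefore gives error $O(\varepsilon\sqrt L/\ln L)$ from $O(L^4)$ such computations, assuming only second moments. Our lower bounds concern the worst norm, and do not rule out a better algorithm for this one.

## 5 Hardness for explicit families

An algorithm that can inspect the definition of $\mathcal F$ is not subject to oracle lower bounds. It still faces a polynomial loss.

**Theorem 3.** *Fix $\gamma\in(0,1/4]$. To each Boolean formula $\varphi$ one can assign a domain $\mathcal X_\varphi$ of polynomial size and a finite symmetric family $\mathcal F_\varphi$ spanning $\mathbb R^{\mathcal X_\varphi}$, with the following properties.*

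1. *An exact oracle for $\mathcal F_\varphi$ is computable in polynomial time from $\varphi$ and the rational query.*
2. *Suppose a randomized algorithm receives $\varphi$ and runs in time polynomial in $|\varphi|$, $m$ and $L$. If it solves one of the three tasks on $\mathcal F_\varphi$ with ratio $O(L^{1/4-\gamma})$, for all $\varphi$, $\mathcal D$, $\delta\le1/2$ and $m\ge CL$, then $\mathrm{NP}=\mathrm{RP}$.*

In particular, unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time estimation at the rate $\varepsilon$ does not extend from the Euclidean norm to all polynomial-time computable norms.

The hidden functions are now Reed–Solomon encodings of satisfying assignments. A query for which one of them is optimal correlates with it strongly enough for list decoding [12] to find it, so the oracle is efficient. Encoding witnesses with list-decodable codes is an idea of Kumar and Sivakumar [17]. Hopkins and Li [14] relate mean estimation under adversarial corruption to variants of the small-set expansion problem. In Thm. 3 the samples are i.i.d., and the small failure probability is what makes a worst-case assumption sufficient.

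## 6 Conclusions

Linear optimization suffices to estimate a Rademacher average efficiently, but in general it does not suffice to attain the optimal dependence on the wimpy variance. Thms. 1 and 2 give the exact order of the loss for $m\ge CL$ and $CL^4\le T\le\delta^{-1/C}$. For explicit families, our results leave a gap between the hardness exponent $1/4$ and the algorithmic exponent $1/2$. The hard families are built for the purpose, and we do not know whether the spectral norm is hard.

## Statement of broader impact

This work is theoretical. It shows that efficient variance-sharp guarantees at very high confidence must use structure beyond an optimization routine. We have not optimized constants or run experiments, so our procedures should not be assumed competitive at small sample sizes.

# A Proofs

Besides symmetrization, contraction [2, 3], and the Hoeffding and Chernoff bounds, we use three standard inequalities. In the first two, $\tau>0$ is arbitrary.

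- **Bernstein** [3, Ch. 2]. A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $v$, exceeds $\sqrt{2v\tau}+b\tau$ in absolute value with probability at most $2e^{-\tau}$.
- **Talagrand** [4, 16]. Let $Z$ be the supremum of the absolute sample means, over $m$ i.i.d. points, of centered functions bounded by $r$ with variances at most $\mathsf W$. With probability at least $1-2e^{-\tau}$, we have $|Z-\mathbb EZ|\le\frac12\mathbb EZ+O(\sqrt{\mathsf W\tau/m}+r\tau/m)$.
- **Self-bounding** [3, Thm. 6.12]. If $Y$ is a supremum of sums of $[0,1]$-valued functions of independent variables, then $\ln\mathbb Ee^{\theta Y}\le(e^\theta-1)\mathbb EY$ for $\theta\ge0$.

The hypotheses of Thms. 1 and 2 give $u\ge C$ and $L\ge C\ln2$. Thus $u$, $L$ and $m/L$ can be assumed to exceed any given absolute constant. When also $T\ge CL^4$, we have $(\ln T)/20\le g\le L$ and $11^g\le T^{0.24}$.

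### Random signs

*Proof of Lemma 1.* Let $X_\ell=\sum_{i\in I_\ell}\sigma_ia_i$. Since $\mathbb EX_\ell^4\le3(\mathbb EX_\ell^2)^2$, the Paley–Zygmund inequality and symmetry give

$$\Pr\bigl(X_\ell\ge\|a_{I_\ell}\|_2/2\bigr)\ge3/32>1/11 .$$

The sum over the remaining coordinates is nonnegative with probability at least $1/2$. These $g+1$ events are independent. ∎

*Proof of Lemma 2.* Closed halfspaces in $\mathbb R^K$ have VC dimension $K+1$. By Sauer's lemma, they cut out at most $(2^K+1)^{K+1}\le e^{(K+1)^2}$ subsets of $\{\pm1\}^K$. A subset of measure at least $11^{-g}/2$ is missed by $\Xi$ with probability at most $e^{-4K^2}$. So, with probability at least $1-e^{-K}$, the set $\Xi$ meets every halfspace of at least that measure.

Assume this event. Split $J$ into $g$ possibly empty parts $I_\ell$, each of size at most $\lceil|J|/g\rceil$. By Lemma 1, some $\xi\in\Xi$ has $\langle\xi,a\rangle\ge\frac12\sum_\ell\|a_{I_\ell}\|_2$. The Cauchy–Schwarz inequality on each part finishes the proof. ∎

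### Uniform convergence bounds

*Proof of Thm. 1, part 1.* The number of calls is $2n\le14LT^{0.24}\le T$. Put $\Delta=\sqrt{\mathsf WL/m}+rL/m$. Let $Z_k'$ be $Z_k$ with $\mathbb E_{\mathcal D}[f]$ in place of $\hat{\mathbb E}_{\boldsymbol x}[f]$, and let $\bar\sigma_k$ be the average sign in trial $k$. Then $\mathbb EZ'_k=\mathsf R$ and

$$|Z_k-Z'_k|\le|\bar\sigma_k|\,\mathsf{SD}.$$

Use (1), Talagrand's and Hoeffding's inequalities, and $\ln n=O(L)$. With probability $1-O(\delta^3)$, for an absolute constant $c_1$,

$$\mathsf{SD}\le3\mathsf R+c_1\Delta,\qquad\max_k|Z'_k-\mathsf R|\le\tfrac12\mathsf R+c_1\Delta,\qquad|\bar\sigma_1|\le\tfrac1{12}.$$

On this event $\mathsf R\le2M+\mathsf{SD}/6+2c_1\Delta$, and therefore

$$\mathsf{SD}\le12M+14c_1\Delta,\qquad M\le\max_kZ'_k+\mathsf{SD}=O(\varepsilon_r). \tag{4}$$

Next we show that $\mathsf W\le V$ with probability $1-O(\delta^3)$. Since $\mathsf W\le r^2$, we may assume $\mathsf W>24r^2L/m$. Fix $f$ with variance $\mathsf W$. The Chernoff and Bernstein bounds give, with probability at least $1-3\delta^3$,

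$$\sum_i\bigl(f(x_i)-\mathbb E_{\mathcal D}[f]\bigr)^2\ge\frac{m\mathsf W}2,\qquad\bigl|\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f]\bigr|\le4\sqrt{\frac{\mathsf WL}m}.$$

The vector with entries $a_i=f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]$ then has $\|a\|_2^2\ge m\mathsf W/2-16\mathsf WL\ge m\mathsf W/4$. Also $a_i^2\le r^2\le m\mathsf W/(8g)$.

Group the coordinates greedily, closing a group when its squared norm reaches $m\mathsf W/(8g)$. Each group has squared norm at most $m\mathsf W/(4g)$, so we obtain at least $g$ groups. Given $\boldsymbol x$, Lemma 1 shows that the trials independently satisfy $Z_k\ge\sqrt{g\mathsf W/(32m)}$, each with probability at least $11^{-g}/2$. All of them fail with probability at most $\delta^3$. Otherwise $\mathsf W\le32mM^2/g$, as required.

With (4), this gives $\mathsf{SD}\le B$ for $c_0=\max\{12,14c_1\}$. It also gives

$$B=O\Bigl(\varepsilon_r+\min\bigl\{\varepsilon_r\sqrt{L/g},\ r\sqrt{L/m}\bigr\}\Bigr).$$

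Finally, $L/g\le20u$ and $r\sqrt{L/m}\le\varepsilon_r\sqrt{m/L}$. The total failure probability is $O(\delta^3)\le\delta$. ∎

The lower bounds need the following change of measure. Throughout, $\mathcal U$ is the uniform distribution on the finite domain, and vector norms of functions use counting measure.

**Lemma 3.** *Suppose $L\ge7$ and $m\,\mathrm{KL}(\mathcal U\|\mathcal D)\le L/10$. Consider an event determined by the sample and the internal randomness of a procedure. If it has probability at most $\delta$ when $\boldsymbol x\sim\mathcal D^m$, then it has probability at most $1/5$ when $\boldsymbol x\sim\mathcal U^m$.*

*Proof.* Call the second probability $\alpha$. Data processing gives $L/10\ge\alpha L-\ln2$. ∎

In the oracle lower bounds, we put $t\doteq\ln(80T)$, so that $\ln T\le t\le8\ln T$. We fix a *mask* family $\mathcal F_0$ with an oracle, and add a random function $h$, and possibly $-h$. The oracle for the enlarged family copies the oracle for $\mathcal F_0$ whenever that answer is still a maximizer. We say that such a query is *masked*.

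Suppose each fixed query is masked with probability at least $1-2e^{-t}$ over $h$. Run a procedure with at most $T+1$ calls on $\mathcal F_0$, with a sample $\boldsymbol x\sim\mathcal U^m$ independent of $h$. Its queries are independent of $h$. A union bound and induction over the calls give

$$\Pr(\text{the runs on }\mathcal F_0\text{ and on the enlarged family coincide})\ge19/20, \tag{5}$$

where both runs use the same sample and internal randomness.

*Proof of Thm. 1, part 2.* Let $|\mathcal X|=m$, let $h$ have independent uniform values in $\{\pm1\}$, and take $r=2$. The enlarged family is $\mathcal F_0\cup\{h\}$, where

$$\mathcal F_0=\{f:\|f\|_\infty\le1,\ \|f\|_2\le\sqrt{2t}\}.$$

By duality,

$$\max_{f\in\mathcal F_0}\langle w,f\rangle=\min_{w=w'+w''}\bigl(\|w'\|_1+\sqrt{2t}\,\|w''\|_2\bigr).$$

Apply Hoeffding's inequality to $\langle w'',h\rangle$ for an optimal decomposition. It shows that $w$ is masked with probability at least $1-e^{-t}$, so (5) holds.

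The empirical distribution is at expected $\ell_2$ distance at most $m^{-1/2}$ from the true one. Hence the pair $(\mathcal F_0,\mathcal U)$ has $\mathbb E[\mathsf{SD}]\le\sqrt{2t/m}$. It also has $\mathsf W\le2t/m$, so its rate satisfies

$$\varepsilon_r=O\bigl(\sqrt{t/m}+L/m\bigr). \tag{6}$$

Let $\theta=\sqrt{L/(10m)}\le1/2$ and $\bar h=\mathbb E_{\mathcal U}[h]$, and let $\mathcal D_h$ have mass proportional to $1+\theta h$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$,

$$\mathrm{KL}(\mathcal U\|\mathcal D_h)=\ln(1+\theta\bar h)-\mathbb E_{\mathcal U}[\ln(1+\theta h)]\le\theta^2 .$$

If $|\bar h|\le1/2$, then

$$\mathbb E_{\mathcal D_h}[h]-\bar h=\frac{\theta(1-\bar h^2)}{1+\theta\bar h}\ge\frac{3\theta}5 .$$

Let $\boldsymbol x\sim\mathcal U^m$. By Chebyshev's inequality, $|\bar h|\le1/2$ and $|\hat{\mathbb E}_{\boldsymbol x}[h]-\bar h|\le\theta/10$ both hold, except with probability at most $4/m+1000/L$. In that case the SD of the enlarged family, measured with respect to $\mathcal D_h$, is at least $\theta/2$.

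Suppose the ratio satisfies $\rho\varepsilon_r<\theta/2$, for the rate in (6). The run on $\mathcal F_0$ then returns $B<\theta/2$ with probability at least $1-\delta$. By (5), the run on the enlarged family returns a bound that is invalid for $\mathcal D_h$ with probability greater than $1/5$, averaged over $h$. Lemma 3 bounds this probability by $1/5$ for every $h$, a contradiction. Hence

$$\rho\ge\frac{\theta}{2\varepsilon_r}=\Omega\bigl(\sqrt{\min\{u,m/L\}}\bigr).$$

For the binary statement, take $|\mathcal X|=m^3$, $r=1$ and $k=\lceil\sqrt{2tm}\rceil\le m$. Let $\mathcal F_0$ contain the indicators of all sets of size at most $k$ and of their complements. The added function is $(1+h)/2$.

Fix a query $w$ with at most $m$ nonzero entries. Let $H$ be the sum of its $k$ largest absolute entries, and $z$ the $k$-th largest. Clip $w$ to $[-z,z]$ to obtain $w''$. Then $\|w-w''\|_1=H-kz$. With probability at least $1-e^{-t}$, we have $\langle w'',h\rangle\le z\sqrt{2tm}\le kz$, and then

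$$\Bigl\langle w,\frac{1+h}2\Bigr\rangle\le\frac12\Bigl(\sum_xw(x)+H\Bigr).$$

The right side is at most the average of the best value over small sets and the best value over their complements. Thus $w$ is masked.

A uniform sample has a repeated point with probability at most $1/m$. So $(\mathcal F_0,\mathcal U)$ has $\mathbb E[\mathsf{SD}]\le2k/m$ and $\mathsf W\le k/m^3$, and (6) holds again. The rest of the argument applies with $\theta/4$ in place of $\theta/2$. ∎

### Estimation and learning

Let $b=\lfloor m/K\rfloor\ge m/(2K)$, and put

$$e_j(f)=y_j(f)-\mathbb E_{\mathcal D}[f],\qquad\varepsilon_0=\sqrt{\mathsf W/b}+16\mathsf R=O(\varepsilon).$$

If $\varepsilon_0=0$, the filter is almost surely exact, so assume $\varepsilon_0>0$. Regard $|e_j(f)|$ as the value at block $j$ of a function of a block, and let $\mathcal G$ be the convex hull of these functions as $f$ ranges over $\mathcal F$. We write $G_j$ for the value of $G\in\mathcal G$ at block $j$.

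**Lemma 4.** *Fix $\lambda>1$. With probability at least $1-e^{-K}$, every $G\in\mathcal G$ has at most $2K/\ln\lambda$ indices $j$ with $G_j>\lambda\varepsilon_0$.*

*Proof.* Desymmetrization, Jensen's inequality for the discarded points, and (1) give

$$\mathbb E\sup_f\sum_j\sigma_je_j(f)\le2\,\mathbb E\sup_f\Bigl|\sum_je_j(f)\Bigr|\le\frac{2m}b\,\mathbb E[\mathsf{SD}]\le8K\mathsf R .$$

Contraction, applied to the absolute value, gives the same bound for $\mathbb E\sup_f\sum_j\sigma_j|e_j(f)|$. Passing to the convex hull does not change this supremum. Moreover, $\mathbb EG_j\le\sqrt{\mathsf W/b}$ for every $G\in\mathcal G$.

Let $Y=\sup_G\sum_j\min\{1,G_j/(\lambda\varepsilon_0)\}$, which dominates all the counts in the statement. Symmetrization and a second contraction give

$$\mathbb EY\le\frac{K\sqrt{\mathsf W/b}+16K\mathsf R}{\lambda\varepsilon_0}=\frac K\lambda .$$

The self-bounding inequality with $\theta=\ln\lambda$ yields $\Pr(Y\ge2K/\ln\lambda)\le e^{K-2K}$. ∎

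*Proof of Thm. 2, part 1.* Each update sets a positive weight to zero, so there are at most $K$ rounds. The number of calls, including the one for learning, is at most $8K^3T^{0.24}+1\le T$.

Assume the event of Lemma 2, and those of Lemma 4 for the values $e^8$ and $\lambda\doteq e^8u^{1/4}$. Together they fail with probability at most $3e^{-K}\le\delta$. Put $\eta=e^8\varepsilon_0$.

We first find reference weights, by a minimax argument as in [11]. Let $\mathcal V=\{v\in[0,1]^K:\sum_jv_j\ge3K/4\}$. Each $G\in\mathcal G$ exceeds $\eta$ on at most $K/4$ blocks, so $\min_{v\in\mathcal V}\sum_jv_jG_j\le K\eta$. The set $\mathcal G$ is convex, and $\mathcal V$ is compact and convex. The minimax theorem therefore gives a single $v\in\mathcal V$ with $\sum_jv_j|e_j(f)|\le K\eta$ for all $f$. The median of the block means of each $f$ is within $\eta$ of $\mathbb E_{\mathcal D}[f]$. Thus

$$\sum_jv_jz_j(f)\le2K\eta\qquad\text{for all }f\in\mathcal F. \tag{7}$$

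We claim that some recorded score is at most $4K\eta$. Suppose not. In each round, the removed weights $w_j-w_j'$ are proportional to $w_jz_j(f)$. By (7), $\sum_jv_jw_jz_j(f)<S/2$, so

$$\sum_j(w_j-w_j')\le2\sum_j(1-v_j)(w_j-w_j').$$

Summing over rounds, the total removed weight never exceeds $2\sum_j(1-v_j)\le K/2$. The loop would then never end, which proves the claim.

Let $w$ be the selected weights, with score $S\le4K\eta$. Fix $f\in\mathcal F$ and set $a_j=w_j(y_j(f)-\mu_w(f))$. For each $\xi\in\Xi$, the optimality of $f_\xi$ gives

$$\langle\xi,a\rangle\le\sum_jw_j\bigl|y_j(f_\xi)-\mu_w(f_\xi)\bigr|\le2\sum_jw_jz_j(f_\xi)\le8K\eta . \tag{8}$$

The middle inequality holds because the mean absolute deviation about the mean is at most twice that about any other point.

Let $J=\{j:|e_j(f)|>\lambda\varepsilon_0\}$. Then $|J|\le2K/\ln\lambda\le K/4$, so $\sum_{j\notin J}w_j\ge K/4$. Centralization gives $\sum_ja_j=0$, that is,

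$$\bigl(\mu_w(f)-\mathbb E_{\mathcal D}[f]\bigr)\sum_{j\notin J}w_j=\sum_{j\notin J}w_je_j(f)+\sum_{j\in J}a_j .$$

By Lemma 2 and (8),

$$\bigl|\mu_w(f)-\mathbb E_{\mathcal D}[f]\bigr|\le\lambda\varepsilon_0+64\eta\sqrt{\Bigl\lceil\frac{2K}{g\ln\lambda}\Bigr\rceil}.$$

Since $K/g=O(u)$ and $\ln\lambda\ge\frac14\ln u$, the right side is $O(\varepsilon\sqrt{u/\ln u})$. The statement for learning follows from the reduction after Def. 1. ∎

*Proof of Thm. 2, part 2.* By the same reduction, it is enough to treat learners with $T+1$ calls. Let $|\mathcal X|=N=m^3$, and put

$$\kappa=\frac Lt,\qquad s=\frac L{20\ln\kappa},\qquad q=\frac sm .$$

Since $\kappa\ge u/8$ is large, $s\ge t$ and $q\le1/4$. Let $A$ contain each point of $\mathcal X$ independently with probability $q$, and let $h=\mathbb 1_A-q$. With $B_1$ and $B_2$ the unit $\ell_1$ and $\ell_2$ balls, define

$$\mathcal F_0=\sqrt{2qt}\,B_2+tB_1,\qquad\mathcal F_A=\mathcal F_0\cup\{h,-h\}.$$

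The maximum of $\langle w,\cdot\rangle$ over $\mathcal F_0$ is $\sqrt{2qt}\|w\|_2+t\|w\|_\infty$. By Bernstein's inequality, each fixed query is masked with probability at least $1-2e^{-t}$, so (5) holds.

Call $A$ *typical* if $|A|\le2qN$. By Chebyshev's inequality, this fails with probability at most $1/(qN)\le m^{-2}$. Let $\mathcal D_A$ have mass proportional to $1/\kappa$ on $A$ and to $1$ elsewhere. For typical $A$,

$$\max_x\mathcal D_A(x)\le\frac2N,\qquad\mathcal D_A(A)\le\frac{4q}\kappa,\qquad m\,\mathrm{KL}(\mathcal U\|\mathcal D_A)\le\frac{m|A|}N\ln\kappa\le\frac L{10}.$$

We now bound the rate of $(\mathcal F_A,\mathcal D_A)$ for typical $A$. Every $f\in\mathcal F_0$ has $\|f\|_2\le2t$, so

$$\mathbb E_{\mathcal D_A}[f^2]\le8t^2/m^3 . \tag{9}$$

The variance of $h$ is at most $4q/\kappa$. Together these give $\sqrt{\mathsf WL/m}\le3\sqrt{st}/m$.

A sample from $\mathcal D_A$ has a repeated point with probability at most $1/m$. The empirical distribution is therefore at expected $\ell_\infty$ distance at most $2/m$ from $\mathcal D_A$, and its expected $\ell_2$ distance is at most $m^{-1/2}$. Hence

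$$\mathbb E[\mathsf{SD}]\le\sqrt{\frac{2qt}m}+\frac{2t}m+\sqrt{\frac{4q}{\kappa m}}\le\frac{5\sqrt{st}}m .$$

By (1), $\varepsilon\le13\sqrt{st}/m=13q\sqrt{t/s}$.

By (9), every $f\in\mathcal F_0$ has $|\mathbb E_{\mathcal D_A}[f]|\le3q/\sqrt m\le q/10$. On the other hand, $\mathbb E_{\mathcal D_A}[h]\le4q/\kappa-q\le-9q/10$. Suppose $\rho\le\sqrt{s/t}/17$. Then $\rho\varepsilon<4q/5$, and $h$ is the only successful output. For every typical $A$, Lemma 3 shows that the run on $\mathcal F_A$ outputs $h$ with probability at least $4/5$, even when $\boldsymbol x\sim\mathcal U^m$.

The output of the run on $\mathcal F_0$ is independent of $A$, so it equals $h$ with probability at most $(1-q)^N\le m^{-2}$. By (5), the run on $\mathcal F_A$ outputs $h$ with probability at most $1/20+m^{-2}$, averaged over $A$. This is a contradiction. Thus

$$\rho>\frac1{17}\sqrt{\frac{\kappa}{20\ln\kappa}}=\Omega\Bigl(\sqrt{\frac u{\ln u}}\Bigr).\qquad∎$$

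This proof also covers separation queries to the dual ball $\operatorname{conv}\mathcal F_A$. A point of $\mathcal F_0$ is accepted in both runs. For any other point, choose a vector $w$ that strictly separates it from $\mathcal F_0$. Whenever $w$ is masked, it also separates the point from $\operatorname{conv}\mathcal F_A$.

*Proof of Coro. 1.* Use the correspondence with norms from Sect. 2. The upper bounds are Thm. 2 with $T=\lfloor\delta^{-1/C}\rfloor$ and with $T=\lceil CL^4\rceil$. For the lower bounds, take $d=m^3$. A constant ratio forces $u=O(1)$. A polynomial budget with $m=L^{O(1)}$ gives $u=\Omega(L/\ln L)$. ∎

### Explicit families

We use two results from the literature.

- **Weighted list decoding** [12]. Given nonnegative integer weights $w'$ on $\mathbb F_Q^2$, one can list all polynomials of degree at most $n$ whose graph $A$ satisfies $\langle w',\mathbb 1_A\rangle>\sqrt n\,\|w'\|_2$. The time needed is polynomial in $Q$, $n$ and $\|w'\|_1$.
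- **Unique satisfiability** [25]. Suppose a randomized polynomial-time algorithm finds the satisfying assignment, with probability at least $1/2$, for every formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof of Thm. 3.* Let $n=|\varphi|$, which we may assume is large. Let $Q$ be the least prime above $n^c$, and let $\mathcal X_\varphi=\mathbb F_Q^2$. The notation $\tilde O$ hides factors $(n\ln Q)^{O(1)}$ with an absolute exponent. We choose the integer $c=c(\gamma)$ large enough that the terms $\tilde O(Q^{-2\gamma})$ below tend to zero.

An assignment $y$ is the coefficient vector of a polynomial of degree less than $n$. Let $A_y$ be its graph. Put $\ell=\lceil\log_2Q\rceil$ and $a=\lceil\sqrt{12n(\ell+1)}\rceil$, and define

$$\mathcal M=\bigl\{a2^{-j}v:\ 0\le j\le\ell,\ v\in\{0,\pm1\}^{\mathcal X_\varphi},\ |\operatorname{supp}v|\le4^j\bigr\},$$

$$\mathcal H=\{\pm\mathbb 1_{A_y}:y\text{ satisfies }\varphi\},$$

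$$\mathcal F_\varphi=\{f-\mathbb E_{\mathcal U}[f]:f\in\mathcal M\cup\mathcal H\}\cup\{\pm Q^{-2}\}.$$

The last two functions are constants. The family is symmetric and spanning, and its ranges are at most $r=2a$. Every $f\in\mathcal M$ has $\|f\|_2\le a=\tilde O(1)$.

*The oracle.* Subtracting its mean from the query reduces the problem to maximizing $\langle w,\cdot\rangle$ over $\mathcal M\cup\mathcal H$, and then comparing with the two constants. Assume $w\ne0$. The maximum $H$ over $\mathcal M$ is found by sorting. For $4^j\le i<4^{j+1}$, the $i$-th largest absolute entry of $w$ is at most $2^{-j}H/a$. Thus $\|w\|_2^2\le3(\ell+1)H^2/a^2$, which gives $H\ge2\sqrt n\|w\|_2$.

Set $w'(x)=\lceil Q\max\{w(x),0\}/\|w\|_\infty\rceil$. Then $\|w'\|_1\le Q^3$ and $\|w'\|_2\le2Q\|w\|_2/\|w\|_\infty$. Hence $\langle w,\mathbb 1_{A_y}\rangle>H$ implies $\langle w',\mathbb 1_{A_y}\rangle>\sqrt n\|w'\|_2$, and list decoding finds $y$. Repeat with $-w$, and check each candidate against $\varphi$. This finds every member of $\mathcal H$ that beats $\mathcal M$, and proves part 1.

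*Learning and estimation.* Since the oracle is efficient, it suffices to treat learning. Let $\varphi$ have exactly one satisfying assignment, with graph $A$, and put $h=\mathbb 1_A-1/Q$. Take $m=Q^3$ and $\delta=2^{-20Q^2\ell}$. Let $\mathcal D$ have mass proportional to $1/Q$ on $A$ and to $1$ elsewhere. Then

$$\max_x\mathcal D(x)\le\frac2{Q^2},\quad\mathcal D(A)\le\frac2{Q^2},\quad\|\mathcal D-\mathcal U\|_2^2\le\frac2{Q^3},\quad m\,\mathrm{KL}(\mathcal U\|\mathcal D)\le Q^2\ln Q\le\frac L{10}.$$

We have $\mathbb E[\mathsf{SD}]\le(a+1)/\sqrt m$ and $\mathsf W\le2a^2/Q^2$. So $\varepsilon=\tilde O(Q^{-3/2})$, and

$$\rho\varepsilon=\tilde O(Q^{-1-2\gamma})=o(1/Q).$$

Every member of $\mathcal F_\varphi$ other than $\pm h$ has absolute mean at most $a\|\mathcal D-\mathcal U\|_2+Q^{-2}=o(1/Q)$. In contrast, $\mathbb E_{\mathcal D}[h]=-(1-o(1))/Q$. A successful learner must therefore return $h$.

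By Lemma 3, the learner returns $h$ with probability at least $4/5$ on a *uniform* sample, which we can generate without knowing $A$. Interpolation recovers the assignment from $h$. Hence $\mathrm{NP}=\mathrm{RP}$.

*Bounding.* Take $m=Q^4$ and $\delta=2^{-Q^2}$, and run the algorithm on a uniform sample. If $\varphi$ is unsatisfiable, the pair $(\mathcal F_\varphi,\mathcal U)$ has $\mathbb E[\mathsf{SD}]\le a/Q^2$ and $\mathsf W\le a^2/Q^2$, so $\varepsilon_r=\tilde O(Q^{-2})$. Then $B=o(Q^{-3/2})$ with probability at least $1-\delta$.

If $y$ satisfies $\varphi$, let $h=\mathbb 1_{A_y}-1/Q$, and let $\mathcal D$ have density $1+\theta h$ with respect to $\mathcal U$, where $\theta=1/(4\sqrt Q)$. Then

$$m\,\mathrm{KL}(\mathcal U\|\mathcal D)\le\frac{m\theta^2}Q\le\frac L{10},\qquad\mathbb E_{\mathcal D}[h]\ge\frac{Q^{-3/2}}5 .$$

On a uniform sample, $\hat{\mathbb E}_{\boldsymbol x}[h]$ has mean zero and standard deviation at most $Q^{-5/2}$. So the SD with respect to $\mathcal D$ is at least $Q^{-3/2}/6$ with probability $1-o(1)$. By Lemma 3, $B\ge Q^{-3/2}/6$ with probability at least $4/5-o(1)$.

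Comparing $B$ with this threshold decides satisfiability with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, and self-reducibility gives $\mathrm{NP}=\mathrm{RP}$. ∎
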